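# Mixed $\mathcal H_2/\mathcal H_\infty$ Control Has No Exact Solution via Finitely Many LMIs or Riccati Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Riccati and LMI methods for mixed $\mathcal H_2/\mathcal H_\infty$ control minimize an upper bound of the cost. Methods that reach the true cost, such as that of Sznaier and Rotstein, solve convex programs of unbounded size. This paper shows that no finite algebraic program can replace them.

We consider MIMO plants with a regular $\mathcal H_2$ channel and any number of strictly feasible $\mathcal H_\infty$ constraints, not all met by the $\mathcal H_2$-optimal controller. In discrete time we also assume that the optimum leaves all the constraints slack on a set of frequencies of positive measure. For every such problem the optimal closed loop is a transcendental function. Moreover, once one stable state is adjoined to the plant, no semialgebraic function of the data matches the optimal cost, even to first order.

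For an individual plant with algebraic data, under a simplicity condition at the peaks of the $\mathcal H_2$-optimal gain, the trade-off curve has no finite description with algebraic coefficients. For single-loop plants with one constraint, the first-order obstruction extends to programs that use exponentials and logarithms. On the positive side, in discrete time with all channels regular, the optimal closed loop has an absolutely summable impulse response.

## 1. Introduction

The optimal values of the $\mathcal H_2$ and $\mathcal H_\infty$ control problems are determined by Riccati equations or LMIs whose size depends only on the dimensions of the plant. The mixed problem, in which the $\mathcal H_2$ norm of one closed-loop map is minimized under an $\mathcal H_\infty$ bound on another, is convex in the Youla parameter. A solution of the same kind has been sought for it since the late 1980s.

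Bernstein and Haddad [4] obtained coupled Riccati equations after replacing the cost by an upper bound. Khargonekar and Rotea [9] turned this modified problem into a finite convex program, and Scherer, Gahinet and Chilali [18] treated several objectives by imposing a common Lyapunov matrix. Current work on policy optimization still uses the upper bound [13].

Sznaier and Rotstein [19] addressed the true cost of general 4-block problems through a sequence of convex programs of growing size. Existence of an optimal solution is established in [16], and a related scheme for several constraints is given in [17]. Malik, Kargin, Hajar and Hassibi [11] characterized the optimum of the full-information problem with coinciding channels by frequency-domain equations. For a scalar disturbance these involve finitely many parameters and the spectral factor of a non-rational function.

The closest negative result is due to Megretski [12], who showed that an active constraint makes the optimal continuous-time controller non-rational. This leaves open whether the optimal *cost* is the value of a finite program. Singular $\mathcal H_\infty$ problems, for instance, are solved exactly by LMIs although the infimum need not be attained by any finite-order controller. General obstructions to LMI formulations are the subject of the recent preprint [21].

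In this paper we answer the question in the negative. We call a problem *nondegenerate* if it satisfies the assumptions in the second paragraph of the abstract (see Definition 1).

- The optimal closed loop of every nondegenerate problem is transcendental (Theorem 2).
- Near every nondegenerate problem, among plants with one more state, the optimal cost is not semialgebraic. Every semialgebraic bound that is differentiable there is strictly conservative, except possibly for finitely many positions of the added pole. This is the main result (Theorem 3 and Corollary 1).
- Designing the program for a single plant does not help, if the data and the coefficients are algebraic and the peaks of the $\mathcal H_2$-optimal gain are isolated and simple (Theorem 4).
- For single-loop plants with one constraint, the main result also holds for programs with exponentials and logarithms, such as log-determinant and relative entropy programs (Theorem 5).

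We also show that for regular discrete-time plants, with any number of constraints, the optimal closed loop is BIBO stable (Theorem 1).

## 2. Preliminaries

### 2.1. Notation

We write $z$ for the delay variable, so stable transfer matrices are analytic in the unit disk. The unit circle is $\mathbb T$, with normalized arc length. The Hardy spaces are $\mathcal H_p$, the real rational stable matrices form $\mathcal{RH}_\infty$, and $P_+$ is the projection of $\mathcal L_2$ onto $\mathcal H_2$. The largest singular value is $\bar\sigma$ and the Euclidean norm is $|\cdot|$.

An analytic function $f$ is *algebraic* if $P(z,f(z))\equiv0$ for some nonzero polynomial $P$. A matrix function is algebraic if all its entries are, and *transcendental* otherwise.

Besides inner–outer factorization, we use three standard facts [6].

- A measure whose Fourier coefficients vanish for all nonnegative indices is absolutely continuous (F. and M. Riesz).
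- A function in $\mathcal H_p$, $p>0$, with integrable boundary values belongs to $\mathcal H_1$ (Smirnov).
- Functions of class $\mathcal H_1$ inside and outside $\mathbb T$ whose boundary values agree on an arc continue each other analytically across it.

### 2.2. Problem Transformation

Consider a stabilizable and detectable plant $S$ with one $\mathcal H_2$ channel and $m\ge1$ $\mathcal H_\infty$ channels, scaled to a common level $\gamma$. In terms of the Youla parameter $Q\in\mathcal{RH}_\infty$, the closed-loop maps are

$$V=V_{11}+V_{12}QV_{21},\qquad T^l=T^l_{11}+T^l_{12}QT^l_{21},\quad l=1,\dots,m .$$

Put $T=\operatorname{diag}(T^1,\dots,T^m)$. The problem of [19] is the case $m=1$.

**Problem 1** *(Mixed $\mathcal H_2/\mathcal H_\infty$ problem.)* Find

$$\mu^o=\inf\{\|V\|_2:\ Q\in\mathcal{RH}_\infty,\ \|T\|_\infty\le\gamma\}.$$

Two assumptions hold throughout.

**(A1)** On $\mathbb T$, $V_{12}$ has full column rank and $V_{21}$ has full row rank.

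**(A2)** $\gamma>\gamma^*:=\inf_Q\|T\|_\infty$.

No rank condition is imposed on the $\mathcal H_\infty$ channels, except in Theorem 1.

By (A1), $V_{21}^T\otimes V_{12}=UW$ with $U$ inner and $W,W^{-1}\in\mathcal{RH}_\infty$. Take

$$X=W\operatorname{vec}Q+P_+(U^*\operatorname{vec}V_{11})$$

as the free parameter, and let $d$ be its dimension. Then

$$\|V\|_2^2=\mu_2^2+\|X\|_2^2,\qquad T=T(z,X(z)),\qquad T(z,x):=T_0(z)+\sum_{k=1}^d x_kT_k(z), \tag{1}$$

with $T_k\in\mathcal{RH}_\infty$. Here $\mu_2$ is the unconstrained optimal cost, and $T_0$ corresponds to the $\mathcal H_2$-optimal controller. The map $X\mapsto V$ preserves $\mathcal H_2$ distances. Each of $X,Q,V$ is an affine function of each of the others, with rational coefficients.

The constraint is redundant exactly when $\gamma\ge\gamma_2:=\|T_0\|_\infty$. For $z\in\mathbb T$ define

$$G(z,x)=\begin{bmatrix}\gamma I&-T(z,x)\\-T(z,x)^*&\gamma I\end{bmatrix},\qquad C(z)=\{x\in\mathbb C^d:\ G(z,x)\succeq0\}.$$

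We call $X\in\mathcal H_2$ *feasible* if $X(z)\in C(z)$ almost everywhere. By (A2) there are $X_s\in\mathcal{RH}_\infty$ and $\eta>0$ with $G(z,X_s(z))\succeq\eta I$ on $\mathbb T$.

**Remark 1** *(Continuous time.)* Here (A1) is required on the imaginary axis, including infinity, and $\gamma^*$ is taken over the controllers of finite cost. After a shift of $Q$, these correspond to the strictly proper $Q$. The same factorization gives a strictly proper parameter. Substitute $s=(1-z)/(1+z)$ and write this parameter as $(1+z)X(z)/\sqrt2$. We obtain (1) again, now with

$$T_k(-1)=0,\qquad k=1,\dots,d. \tag{2}$$

Everything below except Theorem 1 therefore covers both time domains.

### 2.3. Finite Programs

A *finite algebraic program* optimizes a polynomial over finitely many real variables. Its constraints are finitely many polynomial equations and inequalities in these variables, $\gamma$, and the entries of the plant matrices. This includes LMIs, bilinear matrix inequalities, rank constraints, coupled Riccati equations with stability conditions, and searches over scalings.

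By the Tarski–Seidenberg theorem [5], the value of such a program, or of any finite nesting of them, is a semialgebraic function of the data. Limits and derivatives of semialgebraic functions are semialgebraic. If all coefficients lie in a real closed field $\mathbb F\subset\mathbb R$, these operations can be performed over $\mathbb F$, and a number defined by them belongs to $\mathbb F$.

If the real exponential function is also allowed, the value is definable in the real exponential field. We then call it *exp-definable*. This class is also closed under limits and derivatives. It contains the values of log-determinant, exponential cone, power cone and relative entropy programs.

## 3. Problem Solution

The argument has three steps: i) derive a pointwise optimality condition (Lemma 1); ii) show that an algebraic function cannot satisfy it at the edge of a band where the multiplier vanishes (Theorem 2); and iii) recover the optimal closed loop from the sensitivity of the cost (Lemma 3 and Theorem 3). Sections 3.4 and 3.5 then treat programs designed for one plant and programs with exponentials.

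### 3.1. The Optimal Closed Loop

Multiplier conditions related to the following one appear in [3, 11].

**Lemma 1** *There is a unique feasible $X^o\in\mathcal H_2$ of least norm, and $(\mu^o)^2=\mu_2^2+\|X^o\|_2^2$. Every feasible $X$ satisfies*

$$\|X\|_2^2\ge\|X^o\|_2^2+\|X-X^o\|_2^2 . \tag{3}$$

*Moreover, there is a function $\Phi$, of class $\mathcal H_1$ in $|z|>1$ and vanishing at infinity, such that $N=\Phi-X^o$ satisfies, for almost all $z\in\mathbb T$,*

$$\operatorname{Re}N(z)^*\big(X^o(z)-x\big)\ge0\qquad\text{for all }x\in C(z). \tag{4}$$

*Proof:* Let $\nu$ be the infimum of $\|X\|_2^2$ over the feasible $X$ in the complex disk algebra $\mathcal A$. Averaging $X(z)$ with $\overline{X(\bar z)}$, mixing with $X_s$ and approximating by polynomials shows that $\nu=(\mu^o)^2-\mu_2^2$.

Since $X_s$ is strictly feasible, Lagrange duality [10, §8.6] gives a positive semidefinite matrix measure $Z$ with

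$$\nu=\inf_{X\in\mathcal A}L(X),\qquad L(X)=\|X\|_2^2-\int\operatorname{tr}\big(G(z,X)\,dZ\big).$$

Define a vector measure $N$ by $dN^*x=\sum_kx_k\operatorname{tr}(T_k\,dZ_{21})$. Then

$$L(X)=\|X\|_2^2+2\operatorname{Re}\int dN^*X+\text{const}.$$

As $L$ is bounded below, the Fourier coefficients $\hat N_k$, $k\ge0$, are square summable. With $X^o=-\sum_{k\ge0}\hat N_kz^k$ we get

$$L(X)=\nu+\|X-X^o\|_2^2 . \tag{5}$$

By the theorem of F. and M. Riesz, $N$ has a density $\Phi-X^o$ with $\Phi$ as stated. The singular part $Z_s$ of $Z$ therefore contributes only a constant to $L$. Evaluation at $X_s$ shows that this constant is at most $-\eta\operatorname{tr}Z_s(\mathbb T)$. By weak duality, removing $Z_s$ cannot raise $\inf L$ above $\nu$. Hence $Z_s=0$, and we identify $Z$ with its density.

Let $X_n\in\mathcal A$ be a feasible minimizing sequence. Since $L(X_n)\le\|X_n\|_2^2$, (5) gives $X_n\to X^o$ in $\mathcal H_2$ and $\int\operatorname{tr}(G(z,X_n)Z)\to0$. Pass to a subsequence converging almost everywhere. Then $X^o$ is feasible, $\|X^o\|_2^2=\nu$, and by Fatou's lemma $\operatorname{tr}(G(z,X^o)Z)=0$ almost everywhere. For $x\in C(z)$ this gives

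$$0\le\operatorname{tr}(G(z,x)Z)-\operatorname{tr}(G(z,X^o)Z)=2\operatorname{Re}N^*(X^o-x),$$

which is (4).

Finally, let $X\in\mathcal H_2$ be feasible. Then $N^*X=\operatorname{tr}((T-T_0)Z_{21})$ is integrable, and hence so is $\Phi^*X$. The latter function lies in $\mathcal H_{2/3}$ and vanishes at the origin, so by Smirnov's theorem its mean is zero. Thus (5) holds for $X$, which proves (3) and uniqueness. □

We write $Q^o,V^o,T^o$ for the maps corresponding to $X^o$. By uniqueness they have real coefficients. Our first theorem shows that the optimum is a well-behaved system. Its proof adapts the difference-quotient method of elliptic regularity theory.

**Theorem 1** *In discrete time, suppose that every $T^l_{12}$ has full column rank and every $T^l_{21}$ has full row rank on $\mathbb T$. Then $Q^o=\sum_kQ_kz^k$ satisfies $\sum_kk^2\|Q_k\|_F^2<\infty$. In particular, the optimal closed loop has an absolutely summable impulse response.*

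*Proof:* The rank conditions make $Q^o$ bounded. Regard all functions as functions of the frequency $\theta$, and set

$$Q^h=\tfrac12\big[Q^o(\theta+h)+Q^o(\theta-h)\big],\qquad \Delta=\tfrac12\big[Q^o(\theta+h)-Q^o(\theta-h)\big].$$

Let $F[Q]=F_{11}+F_{12}QF_{21}$ be any of the maps $V,T^l$. Define $M$ and $D$ by $M\pm D=F[Q^o](\theta\pm h)$. Taylor expansion of the $F_{ij}$ gives, uniformly in $\theta$,

$$D=F_{12}\Delta F_{21}+O(h),\qquad F[Q^h]=M-h(AD+DB)+O(h^2), \tag{6}$$

where $A=F_{12}'F_{12}^\dagger$ and $B=F_{21}^\dagger F_{21}'$ are bounded. Below, $K$ denotes constants independent of $h$.

Take first $F=T^l$. Let $u,v$ be unit vectors and $t=|u^*Mv|$. Since $\bar\sigma(M\pm D)\le\gamma$, the parallelogram law bounds both $|Dv|^2$ and $|D^*u|^2$ by $\gamma^2-t^2$. Therefore

$$|u^*F[Q^h]v|\le t+Kh\sqrt{\gamma^2-t^2}+O(h^2)\le\gamma+O(h^2).$$

Mixing $Q^h$ with the strictly feasible parameter, with weight $O(h^2)$, restores feasibility. Hence $\|V[Q^h]\|_2^2\ge(\mu^o)^2-O(h^2)$.

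Now take $F=V$. Then $\|M\|_2^2+\|D\|_2^2=(\mu^o)^2$, and (6) gives

$$\|V[Q^h]\|_2^2\le(\mu^o)^2-\|D\|_2^2+Kh\|D\|_2+O(h^2).$$

Thus $\|D\|_2=O(h)$. By (6) and (A1), $\|\Delta\|_2^2=\sum_k\sin^2(kh)\|Q_k\|_F^2=O(h^2)$. Divide by $h^2$ and let $h\to0$. □

**Definition 1** The problem is *flat* if $\bar\sigma(T^o)=\gamma$ almost everywhere on $\mathbb T$. It is *nondegenerate* if $\gamma^*<\gamma<\gamma_2$ and it is not flat.

Flat problems must be excluded from what follows. For example, $T(z,x)=2+x$ gives the constant optimum $X^o=\gamma-2$ for $0<\gamma<2$.

**Lemma 2** *Let $\gamma^*<\gamma_2$. In continuous time the problem is nondegenerate for every $\gamma\in(\gamma^*,\gamma_2)$. In discrete time, if $\bar\sigma(T_0)$ is not constant on $\mathbb T$, it is nondegenerate for all $\gamma<\gamma_2$ close enough to $\gamma_2$.*

*Proof:* Flatness implies, almost everywhere,

$$\gamma-\bar\sigma(T_0(z))\le|X^o(z)|\sum_{k\ge1}\bar\sigma(T_k(z)).$$

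In continuous time, (2) gives $\bar\sigma(T_0(-1))\le\gamma^*$. The inequality then forces $|X^o(z)|\ge c/|1+z|$ near $-1$ for some $c>0$, which is impossible in $\mathcal H_2$.

In discrete time the inequality bounds $|X^o|$ below on a fixed arc, uniformly for $\gamma$ near $\gamma_2$. But $\|X^o\|_2\to0$ as $\gamma\uparrow\gamma_2$. Indeed, for a fixed $X$ with $\|T\|_\infty<\gamma_2$, the parameter $\tau X$ is feasible with $\tau=O(\gamma_2-\gamma)$. □

### 3.2. Handling the Edge of a Band

**Theorem 2** *For every nondegenerate problem, $X^o$, $Q^o$ and $V^o$ are transcendental.*

*Proof:* It suffices to treat $X^o$. Suppose that it is algebraic. Then it extends continuously to $\mathbb T$ outside a finite set. As the problem is not flat, $\bar\sigma(T^o)<\gamma$ on some arc, and there $N=0$ by (4).

On the other hand, $N$ does not vanish almost everywhere on $\mathbb T$. Otherwise $X^o=\Phi$, which forces $X^o=0$ and $\gamma\ge\gamma_2$.

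Take a maximal open arc on which $N=0$ almost everywhere, and let $z_0$ be its initial endpoint. Use the local coordinate $z=z_0e^{it}$. The disk corresponds to $\operatorname{Im}t>0$, and the arc to small $t>0$.

Across the arc, $X^o$ continues analytically to $\Phi$. The two functions thus form a single branch of an algebraic function on a slit neighborhood $|\arg t|<\pi$ of $t=0$. This branch has a convergent Puiseux expansion. All its exponents exceed $-1/2$, because $X^o\in\mathcal L_2$.

If all the exponents were integers, $N$ would vanish on both sides of $z_0$, contradicting maximality. Let $\alpha$ be the least non-integer exponent. The branch equals

$$p(t)+v\,t^\alpha+o(|t|^\alpha),\qquad v\ne0,$$

where $p$ is a vector polynomial, and $p=0$ if $\alpha<0$. Approaching the negative axis from above and from below gives, for $t<0$,

$$X^o=p(t)+e^{i\pi\alpha}v|t|^\alpha+o(|t|^\alpha),\qquad N=-2i\sin(\pi\alpha)\,v|t|^\alpha+o(|t|^\alpha). \tag{7}$$

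We claim that for small $t<0$ there are points

$$x(t)\in C(z_0e^{it})\qquad\text{with}\qquad x(t)=p(t)+o(|t|^\alpha). \tag{8}$$

If $\alpha<0$, take $x=X_s$. If $\alpha>0$, consider the Hermitian matrix $G(z_0e^{it},p(t))$, which is analytic in the real variable $t$. By Rellich's theorem [8, II.6], its eigenvalues can be labelled so that they are analytic in $t$.

Feasibility of $X^o$ and (7) bound these eigenvalues below by $-O(|t|^\alpha)$ for $t<0$. An analytic function with this property is either nonnegative for small $t<0$, or vanishes at $0$ to an integer order at least $\ell=\lceil\alpha\rceil$. Consequently, for some constant $K$,

$$G(z_0e^{it},p(t))\succeq-K|t|^\ell I .$$

Put $\tau=K|t|^\ell/\eta$ and $x=(1-\tau)p+\tau X_s$. This point lies in $C(z_0e^{it})$. Since $\ell>\alpha$, it satisfies (8).

From (7) and (8),

$$\operatorname{Re}N^*(X^o-x)=-2\sin^2(\pi\alpha)\,|v|^2|t|^{2\alpha}+o(|t|^{2\alpha}).$$

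This is negative for all small $t<0$, contradicting (4). □

### 3.3. The Optimal Cost

Let $E$ be a matrix of the size of $V$ with one entry equal to $1$ and all others $0$. Let $S_{\epsilon,a}$ be the plant obtained by adding the path $\epsilon E\phi_a$ from the input to the output of the $\mathcal H_2$ channel, where

$$\phi_a=\frac{z}{1-az},\quad|a|<1,\qquad\text{or, in continuous time,}\qquad\phi_a=\frac1{s+a},\quad a>0 .$$

This plant has one more state than $S$, and its matrices are affine in $(\epsilon,a)$. It has the same stabilizing controllers and the same map $T$. The plant $S_{0,a}$ is $S$ with an unreachable stable mode. Let $J(\epsilon,a)$ be the squared optimal cost of $S_{\epsilon,a}$, and put $v^o=\operatorname{tr}(E^TV^o)$.

**Lemma 3** *We have*

$$0\le J(\epsilon,a)-(\mu^o)^2-2\epsilon\,\psi(a)\le\epsilon^2\|\phi_a\|_2^2 ,$$

*where $\psi(a)=(v^o(a)-v^o(0))/a$ in discrete time, and $\psi(a)$ is the value of $v^o$ at $s=a$ in continuous time.*

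*Proof:* By Cauchy's formula, $\psi(a)=\langle V^o,E\phi_a\rangle$. The upper bound follows by evaluating the perturbed cost at $V^o$. For any feasible $V$ with real coefficients, (3) gives

$$\|V+\epsilon E\phi_a\|_2^2\ge(\mu^o)^2+2\epsilon\langle V^o,E\phi_a\rangle+\|V-V^o+\epsilon E\phi_a\|_2^2 ,$$

which proves the lower bound. □

Combining Lemma 3 with Theorem 2 gives our main result.

**Theorem 3** *For every nondegenerate problem, $E$ can be chosen so that the following holds. There is no open interval $I$ of pole locations, and no semialgebraic function $f$ on $(-\epsilon_0,\epsilon_0)\times I$ with $\epsilon_0>0$, such that*

$$f(\epsilon,a)=J(\epsilon,a)+o(\epsilon)\quad\text{as }\epsilon\to0,\qquad\text{for every }a\in I .$$

*Proof:* By Theorem 2, we can choose $E$ so that $v^o$ is transcendental. If $f$ existed, Lemma 3 would give

$$2\psi(a)=\lim_{\epsilon\to0}\frac{f(\epsilon,a)-(\mu^o)^2}{\epsilon}.$$

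Thus $\psi$ would be semialgebraic on $I$, and $v^o$ would satisfy a nontrivial polynomial equation there. By analytic continuation $v^o$ would be algebraic, a contradiction. □

**Corollary 1** *Consider a nondegenerate problem, with $E$ as in Theorem 3.*

*(a) For any pole location $a$, no finite algebraic program computes the optimal cost of all plants in a neighborhood of $S_{0,a}$.*

*(b) Let $f$ be a semialgebraic upper bound, or lower bound, for $J$ on $(-\epsilon_0,\epsilon_0)\times I$, and suppose that $f$ is differentiable in $\epsilon$ at $\epsilon=0$. Then $f(0,a)\ne(\mu^o)^2$ for all but finitely many $a\in I$.*

*Proof:* Part (a) follows from Theorem 3 and Section 2.3. In (b), the set of $a$ where equality holds is semialgebraic, so it is finite or contains an interval. On such an interval, $f-J$ has an extremum at $\epsilon=0$ with value zero. Hence $f-J=o(\epsilon)$, contradicting Theorem 3. □

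### 3.4. The Trade-off Curve of a Single Plant

Theorem 3 varies the plant. We now keep the plant fixed and vary only $\gamma$. Let $\mathbb F$ be the field of real numbers that are algebraic over the field generated by the entries of the plant matrices. The transformations of Section 2.2 can be carried out over any real closed field. We may therefore assume that $\mu_2$ and the coefficients of all $T_k$ lie in $\mathbb F$.

**(A3)** $\gamma^*<\gamma_2$; the function $\bar\sigma(T_0)$ is not constant on $\mathbb T$; and wherever it equals $\gamma_2$, the largest singular value of $T_0$ is simple.

**Lemma 4** *Under (A3) there are an integer $k\ge1$ and a positive $\kappa\in\mathbb F$ such that, for $\gamma=\gamma_2-\delta$ and $\delta\downarrow0$,*

$$\|X^o\|_2^2=\Big(\frac\kappa\pi+o(1)\Big)\delta^{2+1/(2k)} .$$

*Proof:* Put $\sigma(\theta)=\bar\sigma(T_0(e^{i\theta}))$. Its peaks $\theta_j$, where $\sigma=\gamma_2$, are the zeros of the rational function $\det(\gamma_2^2I-T_0^*T_0)$ on $\mathbb T$. This function is not identically zero, so there are finitely many peaks. By simplicity, $\sigma$ is analytic near each of them:

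$$\sigma(\theta_j+t)=\gamma_2-b_jt^{2k_j}(1+O(t)),\qquad b_j>0 .$$

Near the peaks, let $u,v$ be unit vectors with $T_0v=\sigma u$. Define the continuous vector $n(\theta)$ by $n^*x=\sum_{l\ge1}x_l\,u^*T_lv$. Then

$$\sigma+\operatorname{Re}n^*x\le\bar\sigma(T(z,x))\le\sigma+\operatorname{Re}n^*x+O(|x|^2). \tag{9}$$

The vectors $n_j=n(\theta_j)$ are nonzero, since otherwise $\gamma^*\ge\gamma_2$. The numbers $\gamma_2$, $b_j$ and $|n_j|^2$ are defined semialgebraically over $\mathbb F$, so they belong to $\mathbb F$.

For fixed $\lambda\ge1$, put

$$h_j=\delta^{1/(2k_j)},\qquad f_j(\theta)=\big(\lambda\delta-b_j(\theta-\theta_j)^{2k_j}\big)_+,\qquad F=\sum_j\frac{f_jn_j}{|n_j|^2}.$$

The function $f_j$ is real, has Lipschitz constant $O(\delta/h_j)$, and is supported on an arc of length $O(h_j)$. Hence:

- $P_+f_j$ is $O(\delta)$ everywhere, and $O(\delta h_j)$ near the other peaks;
- $2\operatorname{Re}P_+f_j=f_j+O(\delta h_j)$;
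- $\|P_+f_j\|_2^2=(\tfrac12+o(1))\|f_j\|_2^2$.

It follows that $\|P_+F\|_2^2=(\tfrac12+o(1))\|F\|_2^2$.

*Upper bound.* Take $\lambda>1$ and $X=-2P_+F$, so that $X=O(\delta)$. For a large enough constant $K$, the constraint holds outside the arcs $|\theta-\theta_j|\le Kh_j$, because $\gamma_2-\sigma$ exceeds a large multiple of $\delta$ there. On these arcs, (9) gives

$$\bar\sigma(T)\le\gamma_2-b_j(\theta-\theta_j)^{2k_j}-f_j+o(\delta)\le\gamma_2-\lambda\delta+o(\delta).$$

So $X$ is feasible for small $\delta$, and $\|X^o\|_2^2\le(2+o(1))\|F\|_2^2$.

*Lower bound.* Take $\lambda=1$ and $\tilde F=\sum_jf_j\,n(\theta)/|n_j|^2$, so that $\|\tilde F-F\|_2=o(\|F\|_2)$. On the support of $f_j$, (9) gives $-\operatorname{Re}n^*X^o\ge\sigma-\gamma=f_j+o(\delta)$. Therefore

$$(1+o(1))\|F\|_2^2\le-\operatorname{Re}\langle\tilde F,X^o\rangle\le\|P_+\tilde F\|_2\|X^o\|_2 .$$

This gives $\|X^o\|_2^2\ge(2+o(1))\|F\|_2^2$.

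Let $\lambda\downarrow1$ in the upper bound. The lemma follows with $k=\max_jk_j$ and

$$\kappa=\sum_{j:\,k_j=k}\frac1{|n_j|^2}\int_{\mathbb R}(1-b_jt^{2k})_+^2\,dt\ \in\ \mathbb F. \qquad\square$$

**Theorem 4** *Assume (A3) and $\pi\notin\mathbb F$. Then no finite algebraic program with coefficients in $\mathbb F$ computes $\mu^o(\gamma)$ on an interval of the form $(\gamma_1,\gamma_2)$. The condition $\pi\notin\mathbb F$ holds for every plant with algebraic data, and for Lebesgue-almost every plant.*

*Proof:* Otherwise the limit of $(\mu^o(\gamma_2-\delta)^2-\mu_2^2)\,\delta^{-2-1/(2k)}$ would belong to $\mathbb F$. By Lemma 4 this limit is $\kappa/\pi$, so $\pi\in\mathbb F$.

For the last statement, recall that $\pi$ is transcendental. If $\pi\in\mathbb F$, then $P(\pi,\text{data})=0$ for one of countably many nonzero integer polynomials $P$. Each such equation defines a null set of plants. □

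### 3.5. Programs with Exponentials and Logarithms

In this section $m=1$, and the plant has one control input and one measurement, so that $d=1$. The disturbances and regulated outputs may have any dimensions. The next lemma extends to distinct channels the clipping formula of [11, Corollary III.5], in the single-loop case.

**Lemma 5** *Let $\gamma^*<\gamma<\gamma_2$. If the problem is flat, $X^o$ is rational. Otherwise there are rational functions $c$, $R\not\equiv0$ and $h$ such that*

$$X^o=c+R\,e^{-\Theta},\qquad\Theta(z)=\frac1{2\pi i}\int_\Gamma\frac{\log h(\zeta)}{\zeta-z}\,d\zeta . \tag{10}$$

*Here $\Gamma$ is a nonempty finite union of disjoint closed arcs of $\mathbb T$. The function $h$ is nonconstant, satisfies $1\le h<\infty$ on $\Gamma$, and equals $1$ at the endpoints of the arcs.*

*Proof:* The matrix $T_1$ has rank at most one and is not identically zero. Hence

$$\det G(z,x)=d_0+2\operatorname{Re}(d_1x)+d_2|x|^2,$$

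with coefficients rational in $z$. Where $T_1(z)\ne0$, the set $C(z)$ is compact and convex. The determinant vanishes on its boundary, but not at the interior point $X_s(z)$. Thus $C(z)$ is a disk $|x-c|\le\rho$ with $c$ and $\rho^2$ rational. By (A2), $\rho$ is bounded away from zero.

Put $Y=X^o-c$. Condition (4) says that $N=\lambda Y$, where $\lambda\ge0$ and $\lambda=0$ whenever $|Y|<\rho$. Let $P$ be the meromorphic function in the disk whose boundary values are $\overline{\Phi-c}=(1+\lambda)\bar Y$.

Since $T_1X^o$ is bounded, some nonzero polynomial $q$ makes $qY\in\mathcal H_\infty$ and $qP\in\mathcal H_1$. On $\mathbb T$ we have

$$r:=YP=(1+\lambda)|Y|^2\ge0 .$$

The function $|q|^4r$ is real and integrable, and has only finitely many nonzero Fourier coefficients of negative index. It is therefore a trigonometric polynomial. So $r$ is rational, and

$$|Y|^2=\min(r,\rho^2).$$

Also $r\not\equiv0$, because $N\not\equiv0$.

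The product $(qY)(qP)$ is rational, so the inner factor of $qY$ is a finite Blaschke product. In the flat case $|Y|^2=\rho^2$, and the outer factor is rational too.

Otherwise put $h=r/\rho^2$, and let $\Gamma$ be the closure of $\{h>1\}$. This set is nonempty because $N\not\equiv0$, and it is not all of $\mathbb T$ because the problem is not flat. On $\Gamma$, the function $h-1=|N|/\rho$ is integrable, so $h$ has no poles there. Finally, $|Y|^2=r/\max(h,1)$, and the formula for the outer factor gives (10). □

Call an analytic germ $f(z)$ *implicitly elementary* if it is a component of an analytic solution $y=(y_1,\dots,y_n)$ of $n$ polynomial equations

$$P_l(z,y,e^{y_1},\dots,e^{y_n})=0 \tag{11}$$

whose total Jacobian with respect to $y$ is nonsingular. We allow small shifts of the base point. By adjoining unknowns, one sees that this class is closed under rational operations, exponentials, logarithms and rational substitutions for $z$. Any finite set of such germs occurs in a single system (11).

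We use two published results.

**(W)** A function that is exp-definable on an interval is implicitly elementary on some subinterval [7, 20].

**(R)** Let $K\supset\mathbb C$ be a field. Suppose that $\sum_lc_l\,dv_l/v_l=dw$ in the space of differentials $\Omega_{K/\mathbb C}$, with $c_l\in\mathbb C$ not all zero. Then some product $\prod_lv_l^{m_l}$, with integers $m_l$ not all zero, belongs to $\mathbb C$ [1, 15].

The following lemma is of the type proved by Risch [14]. We give a direct proof by the method of Ax [1].

**Lemma 6** *Let $g,h$ be nonzero rational functions such that $g^kh^l$ is constant only for $k=l=0$. Then a primitive $\Psi$ of $(\log g)\,h'/h$ is not implicitly elementary.*

*Proof:* Suppose that $\Psi$, $u=\log g$ and $v=\log h$ occur among the unknowns of a system (11). The field $K=\mathbb C(z,y,e^y)$ is closed under $d/dz$. In $\Omega_{K/\mathbb C}$ put

$$\omega_l=\frac{de^{y_l}}{e^{y_l}}-dy_l .$$

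Taking differentials in (11) and using the nonsingular Jacobian shows that $dz$ and the $\omega_l$ span $\Omega_{K/\mathbb C}$. Keep a maximal subset of the $y_l$ that contains $u,v$ and is linearly independent over $\mathbb Q$ modulo constants. The corresponding $\omega_l$, together with $dz$, still span.

Let $\iota$ be contraction with $d/dz$, and let $\mathcal D=d\iota+\iota d$. The $\omega_l$ are closed and are annihilated by $\iota$, hence also by $\mathcal D$.

The retained forms and $dz$ are linearly independent over $K$. Indeed, applying $\iota$ to a relation shows that $dz$ does not occur in it. Take a shortest relation with one coefficient equal to $1$. Applying $\mathcal D$ shows that all its coefficients are constant. By (R), this contradicts the choice of the subset.

The form $\xi=d\Psi-u\,dv$ satisfies $\iota\xi=0$, so $\xi=\sum_lc_l\omega_l$ with $c_l\in K$. Since $\omega_u=u'dz-du$ and $\omega_v=v'dz-dv$,

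$$\sum_lc_l'\,\omega_l=\mathcal D\xi=v'du-u'dv=u'\omega_v-v'\omega_u .$$

Thus $c_v-u$, $c_u+v$ and all the other $c_l$ are constant. Exterior differentiation of $\xi$ now gives

$$-du\wedge dv=du\wedge\omega_v-dv\wedge\omega_u .$$

Multiplying by $dz$ yields $du\wedge dv\wedge dz=2\,du\wedge dv\wedge dz$. Hence $\omega_u\wedge\omega_v\wedge dz=0$, contradicting independence. □

**Theorem 5** *For a nondegenerate problem with $m=d=1$, the optimum $X^o$ is not implicitly elementary. In Theorem 3 and Corollary 1(a), semialgebraic functions may then be replaced by exp-definable ones, and the programs may use exponentials and logarithms.*

*Proof:* Use (10). Let the arcs of $\Gamma$ run from $\zeta_l$ to $\zeta_l'$, and put

$$g(z)=\prod_l\frac{\zeta'_l-z}{\zeta_l-z}.$$

Write $h'/h=\sum_jm_j/(z-p_j)$, where $p_j\notin\Gamma$. Since $\log h$ vanishes at the endpoints, integration by parts and partial fractions give

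$$2\pi i\,\Theta'(z)=\int_\Gamma\frac{h'(\zeta)}{h(\zeta)}\frac{d\zeta}{\zeta-z}=\frac{h'(z)}{h(z)}\log g(z)+\sum_j\frac{\kappa_j}{z-p_j},$$

with constants $\kappa_j$.

If $X^o$ were implicitly elementary, the same would hold for $\Theta$, and hence for a primitive of $(\log g)h'/h$. But $g(\zeta_1')=0$, $h(\zeta_1')=1$ and $h$ is nonconstant, so Lemma 6 rules this out.

For the second statement, repeat the proof of Theorem 3. An exp-definable $f$ would make $v^o$ exp-definable on an interval, and hence implicitly elementary by (W). As $d=1$ and $v^o$ is transcendental, $X^o$ is an affine function of $v^o$ with rational coefficients. This contradicts the first statement. □

## 4. A Simple Example

The obstruction is already present for a first-order plant with coinciding channels. Consider

$$\dot x=x+2u,\qquad y=x+w,$$

with both norms measured from $w$ to $u$. The closed loops of finite cost are $\frac{1-s}{1+s}H(s)$, where $H$ is stable and strictly proper and $H(1)=1$. Here $\gamma^*=1$ and $\gamma_2=2$.

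Given $\gamma\in(1,2)$, define $\beta\in(0,\pi/2)$ by

$$\log\gamma=\frac2\pi\int_0^\beta t\cot t\,dt . \tag{12}$$

Put $r(\omega)=\gamma^2/\big((1+\omega^2)\sin^2\beta\big)$ and $p^o=\min(r,\gamma^2)$. The substitution $\omega=\cot t$ shows that (12) is equivalent to $\int r\log p^o\,d\omega=0$. Hence the outer function with $|H|^2=p^o$ satisfies $H(1)=1$ and is feasible.

For any feasible $H$, Jensen's inequality gives $\int r\log|H|^2d\omega\ge0$. At each frequency, $p^o$ minimizes $p-r\log p$ over $0<p\le\gamma^2$. It follows that $\int|H|^2\ge\int p^o$, so

$$M:=\frac{(\mu^o)^2}{\gamma^2}=\frac1\pi\Big(\cot\beta+\frac{\beta}{\sin^2\beta}\Big),\qquad\frac{dM}{d\log\gamma}=-\frac1{\sin^2\beta}. \tag{13}$$

**Proposition 1** *For this plant:*

*(a) $\mu^o(\gamma)$ is not exp-definable on any subinterval of $(1,2)$.*

*(b) Given any sequence of finite algebraic programs, for all but countably many $\gamma\in(1,2)$ none of them has the value $\mu^o(\gamma)$.*

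*(c) For every algebraic $\gamma\in(1,2)$, at least one of $\mu^o$ and $d\mu^o/d\gamma$ is a transcendental number.*

*Proof:* (a) Otherwise, by (13), $\sin\beta$ would be an exp-definable function of $\gamma$. It is strictly increasing, so its inverse would be exp-definable too. By (W), $\log\gamma$ would be implicitly elementary as a function of $z=e^{i\beta}$. But by (12), $\frac{\pi i}2\log\gamma$ is a primitive of $(\log z)h'/h$ with $h=z-1/z$. This contradicts Lemma 6.

(b) The value of each program satisfies a nontrivial polynomial equation in $\gamma$. The function $\mu^o$ is analytic on $(1,2)$, and by (a) it is not algebraic. It therefore satisfies that equation only on a discrete set.

(c) If both numbers were algebraic, (13) would make $M$ and $e^{i\beta}$ algebraic. Then $\cot\beta=\pi M-\beta/\sin^2\beta$ would be a nonzero algebraic number. It would also be a linear combination, with algebraic coefficients, of $i\pi$ and $i\beta$, which are logarithms of algebraic numbers. By Baker's theorem [2], such a combination is zero or transcendental. □

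## 5. Conclusions

We have shown that the mixed $\mathcal H_2/\mathcal H_\infty$ problem has no exact counterpart of the Riccati and LMI solutions of the two pure problems. The failure occurs near every nondegenerate problem, once one state is adjoined, and for any number of constraints. In continuous time, under (A1) and (A2), this covers every problem whose constraints are not redundant. An algebraic method for the general problem must therefore either accept conservatism or, as in [19], let its size grow with the accuracy.

The results have three limitations. Flat discrete-time problems are classified only for single-loop plants with one constraint, where their optimum is rational. The plant-by-plant extension to exponentials and logarithms is proved only for that same class. Finally, nothing here prevents fast approximation, or exact descriptions that involve integrals such as (10) and those of [11].
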